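# Non-convergence of dual averaging in congestion games with a unique equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mertikopoulos and Zhou proved that dual averaging converges in variationally stable games. We determine how far this result extends in atomic splittable congestion games with player-independent costs. With $N$ players, these games are known to be monotone when every cost function satisfies $wc''(w)\le 2\frac{N+1}{N-1}c'(w)$.

For each $C^2$ convex nondecreasing cost $c$ that violates this bound, we construct a single $N$-player game with costs of the form $a+bc$ and a unique equilibrium. For every regularizer and every vanishing, non-summable step-size, there is a nonempty open set of initial scores from which both play and its time average stay away from that equilibrium with high probability.

If $wc''>2c'$ somewhere, as with quartic delays, we also construct two routing networks, each with a unique equilibrium. In the first, dual averaging with $C^2$ regularizers and independent, absolutely continuous noise converges with probability zero from every initial score. In the second, the equilibrium is linearly unstable under all time-invariant, continuously differentiable gradient rules with finite-dimensional memory that can locally solve a quadratic problem on their own.

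## 1. Introduction

Consider several operators who repeatedly split their traffic over a shared set of links. None of them knows the delay functions or the others' demands, but each can estimate the marginal cost of its own routes. Under *dual averaging*, an operator accumulates these estimates in a score vector and turns the scores into a traffic split by means of a regularizer.

Mertikopoulos and Zhou (2019) showed that this process converges almost surely when the set of Nash equilibria is globally *variationally stable*. They illustrate their model with finite games, Cournot oligopolies and congestion games. They return to the first two classes, but leave the stability of the third unexamined.

Congestion games have considerable structure: each player solves a convex problem, and all players face the same delay functions. One might therefore expect convergence beyond variational stability, at least with a well-chosen regularizer. This suggests the following question: *if a congestion game has only one equilibrium, does some version of dual averaging always find it?*

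### Summary of contributions

The answer depends on the curvature condition

$$
wc''(w)\le\kappa_N\,c'(w)\quad\text{for all }w\ge0,\qquad \kappa_N=2\,\frac{N+1}{N-1}. \tag{$\mathrm C_N$}
$$

When it holds, $N$-player games are variationally stable. For $c(w)=w^d$ it reads $d\le(3N+1)/(N-1)$, so the quartic delays used in traffic modeling violate it from six players on. We prove three negative results.

1. **Arbitrary regularizers** (Theorem 4.1). Any violation of $(\mathrm C_N)$ yields one $N$-player game, with a unique equilibrium, that defeats every regularizer from a nonempty open set of initial scores. Time averaging does not help. Hence a class of costs closed under $c\mapsto a+bc$ guarantees global convergence only if it guarantees variational stability (Corollary 4.2).

2. **Arbitrary initial scores** (Theorem 4.4). If $wc''>2c'$ somewhere, there is a network with a unique equilibrium in which play almost surely fails to converge from every initial score. This holds for all $C^2$ regularizers, under independent noise with densities. The network has many players, each with at most two paths.

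3. **Rules with memory** (Theorem 5.2). Under either curvature assumption, there is a game whose unique equilibrium is linearly unstable for all time-invariant $C^1$ gradient rules that pass a single-player test. This covers gradient ascent with momentum or optimism and any constant step-sizes. When $(\mathrm C_N)$ fails, the game can be taken to have $6N$ players, at most $N$ of whom share any resource.

All three results rest on one construction. We tune a group of players so that the linearized game has exactly one neutral direction. Weak couplings between several groups then reproduce any prescribed affine field on a cube.

### Related work

Altman et al. (2002) proved uniqueness of equilibrium for monomial costs of low degree, and Bhaskar et al. (2015) gave examples with several equilibria. The curvature threshold is due to Harks (2026), who studies monotonicity, uniqueness and Frank–Wolfe dynamics. We claim no novelty for the threshold or for the positive result, Proposition 2.2.

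Harks's counterexample to uniqueness has an equilibrium whose restricted Jacobian has negative determinant. By index theory, such an equilibrium is never the only one, so its instability does not prevent convergence to the Nash set. Our games have no other equilibrium to converge to.

The closest non-convergence result that we know is Theorem 9.3 of the preprint arXiv:2612.39751. It gives a routing game with unique equilibrium edge flows in which best-response dynamics fail for all speeds and almost all initial profiles. Its delays are affine and *player-specific*, as in the embedding of bimatrix games by Klimm and Warode (2020). With common affine delays the game has a concave potential, so our examples must draw their instability from curvature.

The outward spiral behind Theorem 4.1 is in the tradition of Shapley (1964) and Gaunersdorfer and Hofbauer (1995). Avoidance of unstable points is classical (Pemantle, 1990; see Mazumdar et al., 2020, for games). The new ingredient in Theorem 4.4 is a unique equilibrium that is unstable for all smooth regularizers at once.

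Hart and Mas-Colell (2003) ruled out uncoupled dynamics without auxiliary states in general games. Such states can restore stability (Shamma and Arslan, 2005; Toonsi and Shamma, 2023), although the latter authors show that stabilizing the mixed equilibrium of a coordination game requires internally unstable rules. Theorem 5.2 finds a related obstruction at a *unique* equilibrium. Its last step is the determinant test of Niederlinski (1971), which parallels the index argument of Demichelis and Ritzberger (2003).

### Notation

Norms are Euclidean unless indicated. We write $\mathbf e_j$ for a basis vector and $\mathbf 1$ for the all-ones vector. Our games depend on a small parameter $\delta$. The constant $C$, which may change between occurrences, and the constants in $O(\cdot)$ depend neither on $\delta$ nor on the learning scheme.

## 2. Congestion games and dual averaging

### 2.1. Basic definitions

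Player $i$ splits a load $\rho_i>0$ over a finite set $\mathcal A_i$ of *routes*, each of which is a set of resources. The player's action set is the simplex $\mathcal X_i=\rho_i\Delta(\mathcal A_i)$. Write $x_{ie}$ for the flow of player $i$ on resource $e$, and put $w_e=\sum_i x_{ie}$.

A *cost function* is a nonnegative, nondecreasing, convex $C^2$ function on $[0,\infty)$. Payoffs and their individual gradients are

$$
u_i(x)=-\sum_e x_{ie}c_e(w_e),\qquad v_{i\alpha}(x)=-\sum_{e\in\alpha}\big[c_e(w_e)+x_{ie}c_e'(w_e)\big].
$$

Since $u_i$ is concave in $x_i$, a profile $x^*$ is a Nash equilibrium if and only if $\langle v(x^*),x-x^*\rangle\le0$ for all $x$. We use the following terms.

- A *$c$-game* has costs $c_e=a_e+b_ec$ with $a_e,b_e\ge0$.
- A game has *overlap $N$* if each resource is available to at most $N$ players.
- A *two-path network* is a game on an acyclic digraph in which each player's routes are all the paths from a source to a sink, and there are at most two such paths.

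### 2.2. The learning scheme

A *regularizer* is a continuous, strongly convex function $h_i$ on $\mathcal X_i$. From a deterministic initial score $Y_1$, dual averaging proceeds by

$$
X_{i,n}=\arg\max_{x_i\in\mathcal X_i}\{\langle Y_{i,n},x_i\rangle-h_i(x_i)\},\qquad Y_{n+1}=Y_n+\gamma_n\big(v(X_n)+U_{n+1}\big). \tag{DA}
$$

Let $\tau_n=\sum_{k\le n}\gamma_k$ and $\bar X_n=\tau_n^{-1}\sum_{k\le n}\gamma_kX_k$. With $\mathcal F_n$ denoting the history, we always assume

$$
0<\gamma_n\to0,\qquad \tau_n\to\infty,\qquad \mathbb E[U_{n+1}\mid\mathcal F_n]=0,\qquad \mathbb E[\|U_{n+1}\|^2\mid\mathcal F_n]\le\sigma^2. \tag{H}
$$

Multiplying one player's step-sizes by a constant amounts to rescaling that player's regularizer and initial score, so this is covered too.

We need one martingale estimate. Let $\psi_n$ be real martingale differences with $\mathbb E\psi_n^2\le L$, and let $S_n=\sum_{k\le n}\gamma_k\psi_{k+1}$. For $a,T>0$, the Hájek–Rényi inequality for martingales (Chow, 1960) gives

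$$
\mathbb P\big(\exists n:|S_n|\ge T+a\tau_n\big)\le\sum_n\frac{L\gamma_n^2}{(T+a\tau_n)^2}\le\frac{L\max_n\gamma_n}{aT}. \tag{2.1}
$$

Letting $T\to\infty$ and then $a\to0$ shows that $S_n/\tau_n\to0$ almost surely.

### 2.3. Variational stability

The Nash set $\mathcal X^*$ is *globally stable* if $\langle v(x),x-x^*\rangle\le0$ for all $x$ and all $x^*\in\mathcal X^*$, with equality exactly when $x\in\mathcal X^*$. The following is a special case of Theorem 4.7 of Mertikopoulos and Zhou (2019).

**Theorem 2.1.** *If the Nash set of a congestion game is globally stable, then (DA) with entropic regularizers and $\gamma_n=1/n$ converges to it almost surely.*

**Proposition 2.2.** *Let $N\ge2$. If a game has overlap $N$ and all its costs satisfy $(\mathrm C_N)$, then its Nash set is globally stable.*

For completeness, Appendix B contains a proof.

## 3. Embedding affine fields in congestion games

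### 3.1. Reduced coordinates

Call one route of each player the *trunk* and the others *branches*. Given a scale $\eta>0$ and reference flows $\ell_\alpha>0$, write the flow on branch $\alpha$ as $\eta(\ell_\alpha+z_\alpha)$. The vector $z$ determines $x$ and ranges over a polytope $\mathcal Z$. Given player weights $\theta_i>0$, define

$$
G_\alpha(z)=\theta_i\eta^{-1}\big[v_{i,\mathrm{trunk}}(x)-v_{i\alpha}(x)\big]
$$

for each branch $\alpha$ of player $i$. Then $z$ is an equilibrium if and only if

$$
\langle G(z),z-z'\rangle\le0\quad\text{for all }z'\in\mathcal Z. \tag{3.1}
$$

### 3.2. The embedding

Fix a cost function $c$ and a point $w_0$ with $w_0c''(w_0)>2c'(w_0)$. Then $w_0>0$ and $c''(w_0)>0$, which forces $c'(w_0)>0$. Put $\kappa=w_0c''(w_0)/c'(w_0)$. For an integer $m\ge1$, we consider three *formats*:

- **(F1)** $N$ players, available when $\kappa>\kappa_N$;
- **(F2)** $mN$ players with overlap $N$, available when $\kappa>\kappa_N$;
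- **(F3)** a two-path network, available when $\kappa>2$.

In each format, the branches are partitioned into $m$ *blocks*. Each branch has a sign, and each block contains a positive branch. Let $R$ be the matrix whose row $\alpha$ is $\pm\ell_\alpha\mathbf e_p^\top$, according to the sign and the block $p$ of $\alpha$. Put $\mathcal K=R[-1,1]^m$.

**Proposition 3.1.** *Let $A\in\mathbb R^{m\times m}$. In each available format, one can choose the above data, a box $\mathcal B=\prod_\alpha[-\ell_\alpha,\ell'_\alpha]$ with $\ell'_\alpha\in\{\ell_\alpha,\infty\}$, and matrices $M_0,M_1$ such that*

$$
M_0R=M_0^\top R=0,\qquad R^\top M_1R=A,\qquad \langle M_0z,z\rangle\ge\operatorname{dist}(z,\operatorname{im}R)^2/C\quad\text{for all }z, \tag{3.2}
$$

$$
\operatorname{dist}(z,\mathcal K)\le C\operatorname{dist}(z,\operatorname{im}R)\quad\text{for all }z\in\mathcal B. \tag{3.3}
$$

*Moreover, fix $z^*\in\mathcal K$ and a vector $g$. For every small $\delta>0$, there are a $c$-game in that format and a scale $\eta$ such that:*

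- **(E1)** $\mathcal B\cap\{\|z\|\le1/\delta\}\subseteq\mathcal Z\subseteq\mathcal B$.
- **(E2)** *$G(z^*)=\delta g$, and $\|DG(z)-M_0-\delta M_1\|\le\delta^2(1+\|z\|)$ on $\mathcal Z$.*
- **(E3)** *$\langle G(z),z\rangle\ge\|z\|^2/C-C$ on $\mathcal Z$.*
- **(E4)** *In formats (F2) and (F3), each player's branches lie in a single block. The components of $G$ in block $1$ depend only on block $1$ and on the positive branches of blocks $q$ with $(A_{1q},A_{q1})\ne(0,0)$.*

The proof is in Appendix A. Integrating (E2) gives

$$
G(z)=\delta g+(M_0+\delta M_1)(z-z^*)+O\big(\delta^2(1+\|z\|)\|z-z^*\|\big). \tag{3.4}
$$

### 3.3. Uniqueness of equilibrium

Take $z^*=R\xi^*$ with $\xi^*\in\{-1,0\}^m$, and let $I=\{p:\xi^*_p=0\}$. The branches unused at $z^*$ are the positive branches of the blocks outside $I$. Choose $g$ positive on these branches and zero elsewhere. Define the *effective field*

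$$
F(\xi)=R^\top g+A(\xi-\xi^*).
$$

**Lemma 3.2.** *Suppose that the principal submatrix $A_{II}$ is invertible, and that $\xi^*$ is the only $\xi\in[-1,1]^m$ with*

$$
\langle F(\xi),\xi-\xi'\rangle\le0\quad\text{for all }\xi'\in[-1,1]^m. \tag{3.5}
$$

*Then $z^*$ is the unique equilibrium for all small $\delta$.*

*Proof.* The choice of $g$ makes $z^*$ an equilibrium. Suppose that there are other equilibria $z=z^\delta$ along a sequence $\delta\to0$.

Taking $z'=0$ in (3.1) and using (E3) shows that they are bounded. Taking $z'=R\xi'$ then gives

$$
0\ge\langle M_0z,z\rangle+\delta\langle g+M_1(z-z^*),z-R\xi'\rangle-O(\delta^2).
$$

By (3.2) and (3.3), every limit point has the form $R\xi\in\mathcal K$. Dropping the first term and dividing by $\delta$ shows that $\xi$ solves (3.5). Hence $t=\|z-z^*\|\to0$.

Write $z-z^*=R\chi+u$ with $u\perp\operatorname{im}R$. Taking $z'=z^*$ gives

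$$
\delta\langle g,z-z^*\rangle+\|u\|^2/C\le C\delta t^2.
$$

Each term $g_\alpha(z_\alpha-z^*_\alpha)$ is nonnegative. Thus $u=o(t)$, and $z_\alpha-z_\alpha^*=O(t^2)$ on the unused branches. It follows that $\chi_p=o(t)$ for $p\notin I$.

For $p\in I$, both directions $\pm R\mathbf e_p$ are feasible at $z$ by (E1), so $(R^\top G(z))_p=0$. Dividing this identity by $\delta$ and using (3.4), we get $(A\chi)_p=o(t)$. Since $A_{II}$ is invertible, $\chi=o(t)$. Therefore $t=o(t)$, a contradiction. ∎

## 4. Non-convergence analysis

In this section we apply Proposition 3.1 with $m=2$, $z^*=0$, $g=0$ and

$$
A=\begin{pmatrix}-1&2\\-2&-1\end{pmatrix}.
$$

On the square $[-1,1]^2$,

$$
\max_{\xi'}\langle A\xi,\xi-\xi'\rangle=\|A\xi\|_1-\|\xi\|^2\ge(\sqrt5-\sqrt2)\|\xi\|.
$$

By Lemma 3.2, the interior point $z=0$ is therefore the only equilibrium for small $\delta$.

Put $y_\alpha=\theta_i\eta^{-1}(Y_{i\alpha}-Y_{i,\mathrm{trunk}})$ and $h(z)=\eta^{-2}\sum_i\theta_ih_i(x_i)$. After adding a constant, we have $0\le h\le\Omega$ for some $\Omega$. The conjugate $h^*(y)=\max_{z\in\mathcal Z}\{\langle y,z\rangle-h(z)\}$ has a bounded Lipschitz gradient, and (DA) becomes

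$$
z_n=\nabla h^*(y_n),\qquad y_{n+1}=y_n-\gamma_n\big(G(z_n)+\nu_{n+1}\big). \tag{4.1}
$$

Here $\nu_n$ is the image of $U_n$ under a fixed surjective linear map.

### 4.1. Arbitrary regularizers

**Theorem 4.1.** *Let $N\ge2$, and let the cost function $c$ violate $(\mathrm C_N)$. There are an $N$-player $c$-game with a unique equilibrium $x^*$ and a number $\varepsilon>0$ with the following property.*

*For any regularizers, any step-sizes and noise level as in (H), and any $\pi\in(0,1)$, there is a nonempty open set of initial scores from which, with probability at least $1-\pi$,*

$$
\liminf_n\|X_n-x^*\|\ge\varepsilon\qquad\text{and}\qquad\liminf_n\|\bar X_n-x^*\|\ge\varepsilon.
$$

**Corollary 4.2.** *Let $N\ge2$, and let $\mathcal C$ be a class of cost functions closed under $c\mapsto a+bc$ for $a,b\ge0$. The following are equivalent:*

- *(a) Every $c\in\mathcal C$ satisfies $(\mathrm C_N)$.*
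- *(b) Every $N$-player game with costs in $\mathcal C$ has a globally stable Nash set.*
- *(c) For every such game with a unique equilibrium, some choice of regularizers and step-sizes as in (H) makes the equilibrium a limit point of $X_n$ or of $\bar X_n$, from every initial score, when gradients are exact.*

Indeed, (a)⇒(b) is Proposition 2.2, (b)⇒(c) is Theorem 2.1, and (c)⇒(a) is Theorem 4.1.

*Remark.* Some restriction on the initial score is unavoidable when all regularizers are allowed. A regularizer with a conical kink at $x^*$ maps an open set of scores to $x^*$, and noiseless play started there never moves.

The proof uses a function that increases whenever the score is large. Let $\Gamma=\{\pm(2,1),\pm(-1,2)\}$, and define

$$
\phi(\zeta)=\max_{a\in\Gamma}\langle a,\zeta\rangle,\qquad \Psi(y)=\phi(R^\top y)-\lambda h^*(y).
$$

Up to a constant, $h^*$ is the Fenchel coupling to the equilibrium, which Mertikopoulos and Zhou use as a Lyapunov function. It still decreases when play is far from $\mathcal K$. Near $\mathcal K$, the growth of the first term takes over.

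**Lemma 4.3.** *There are $\lambda\in(0,1)$, $C$ and $\delta_0>0$, independent of the regularizers, such that the following holds for $\delta<\delta_0$. If $\|y\|>64C\Omega$, $z=\nabla h^*(y)$, and $a\in\Gamma$ attains $\phi(R^\top y)$, then*

$$
\langle G(z),\lambda z-Ra\rangle\ge\delta/4.
$$

*Proof.* Let $R\xi$ be the point of $\mathcal K$ nearest to $z$. Put $d=\|z-R\xi\|$, $\zeta=R^\top y$ and $S=\max_{z'\in\mathcal Z}\langle y,z'\rangle$. Fix $C\ge1$ so large that

$$
\begin{aligned}
\langle G(z),z\rangle&\ge d^2/C-C\delta,\\
|\langle R^\top G(z)-\delta A\xi,a\rangle|&\le C\delta d+C\delta^2(1+d^2),\\
S&\ge\max\{\|\zeta\|_1,\|y\|/C\}.
\end{aligned}
$$

The first bound follows from (E3) for large $z$, and from (3.2)–(3.4) for bounded $z$. The second follows from (3.2) and (3.4). The third holds because $\mathcal Z$ contains both $\mathcal K$ and a fixed ball around $0$.

Take $\lambda=1/(8C)$. For small $\delta$, Young's inequality and the first two bounds give

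$$
\langle G(z),\lambda z-Ra\rangle\ge\frac{\lambda d^2}{2C}+\delta\Big(\langle a,-A\xi\rangle-\frac14\Big). \tag{4.2}
$$

Since $|\langle a,A\xi\rangle|\le7$, this proves the claim for small $\delta$ whenever $d\ge1/(64C)$.

Suppose instead that $d<1/(64C)$. The definition of $z$ gives $\langle y,z\rangle\ge S-\Omega$, so

$$
\langle\zeta,\xi\rangle\ge S-\Omega-d\|y\|\ge\tfrac{31}{32}S\ge\tfrac{31}{32}\|\zeta\|_1.
$$

In particular $\zeta\ne0$, since $S>0$.

Quarter turns commute with $A$ and preserve $\Gamma$, the square and $\|\cdot\|_1$. We may therefore assume $a=(2,1)$. Maximality of $a$ gives $2\zeta_1+\zeta_2\ge|2\zeta_2-\zeta_1|$, whence $|\zeta_2|\le3\zeta_1$. Consequently,

$$
\zeta_1(1-\xi_1)\le\|\zeta\|_1-\langle\zeta,\xi\rangle\le\|\zeta\|_1/32\le\zeta_1/8.
$$

Thus $\xi_1\ge7/8$, and $\langle a,-A\xi\rangle=4\xi_1-3\xi_2\ge1/2$. The claim follows from (4.2). ∎

*Proof of Theorem 4.1.* Use format (F1), with a small $\delta$ chosen independently of the learning scheme. Below, $L$ denotes constants that may depend on the game, the regularizers and $\sigma$, but not on $y_1$.

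*Escape of the scores.* Let

$$
E_{n+1}=h^*(y_{n+1})-h^*(y_n)-\langle y_{n+1}-y_n,z_n\rangle.
$$

As $\nabla h^*$ is bounded and Lipschitz,

$$
0\le E_{n+1}\le L\min\{\|y_{n+1}-y_n\|,\ \|y_{n+1}-y_n\|^2\}.
$$

So the conditional first and second moments of $E_{n+1}$ are both at most $L\gamma_n^2$. Let $a_n$ attain $\phi(R^\top y_n)$. By convexity of $\phi$,

$$
\Psi(y_{n+1})-\Psi(y_n)\ge\gamma_n\langle G(z_n),\lambda z_n-Ra_n\rangle-L\gamma_n^2+\gamma_n\psi_{n+1},
$$

where

$$
\psi_{n+1}=\langle\nu_{n+1},\lambda z_n-Ra_n\rangle-\lambda\gamma_n^{-1}\big(E_{n+1}-\mathbb E[E_{n+1}\mid\mathcal F_n]\big).
$$

These are martingale differences with second moments at most $L$. By (2.1), there is a $T$, independent of $y_1$, such that with probability at least $1-\pi$,

$$
\sum_{k\le n}\gamma_k\psi_{k+1}\ge-T-\delta\tau_n/16\quad\text{for all }n.
$$

Since $\gamma_n\to0$, there is also a $T'\ge0$ with $L\sum_{k\le n}\gamma_k^2\le T'+\delta\tau_n/16$ for all $n$.

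Let $\Psi_0$ be the maximum of $\Psi$ on $\{\|y\|\le64C\Omega\}$, and suppose that $\Psi(y_1)>\Psi_0+T+T'$. On the above event, Lemma 4.3 and induction give

$$
\Psi(y_{n+1})>\Psi_0+\delta\tau_n/8\quad\text{for all }n. \tag{4.3}
$$

The condition on $y_1$ defines an open set. It is nonempty because $z_\alpha\ge-\ell_\alpha$ on $\mathcal Z$, so that $\Psi(-t\mathbf e_\alpha)\ge(2-\lambda)t\ell_\alpha$ for $t>0$.

*The sequence of play.* By (4.3), $\|y_n\|\to\infty$. Since $\langle y_n,z_n\rangle\ge\|y_n\|/C-\Omega$, we obtain $\liminf\|z_n\|\ge1/C$.

*The time average.* By (2.1), the sums $\sum_{k\le n}E_{k+1}$, $\sum_{k\le n}\gamma_k\nu_{k+1}$ and $\sum_{k\le n}\gamma_k\langle\nu_{k+1},z_k\rangle$ are almost surely $o(\tau_n)$. Hence

$$
-\Omega\le h^*(y_{n+1})=-\sum_{k\le n}\gamma_k\langle G(z_k),z_k\rangle+o(\tau_n).
$$

By (E3), it follows that $\limsup\tau_n^{-1}\sum_{k\le n}\gamma_k\|z_k\|^2\le C$. Summing (4.1) and using (3.4) now gives

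$$
\|R^\top y_{n+1}\|/\tau_n\le C\delta\|\bar z_n\|+C\delta^2+o(1).
$$

On the other hand, (4.3), $h^*\ge-\Omega$ and $\phi\le3\|\cdot\|$ show that the left side has lower limit at least $\delta/24$. For small $\delta$, we conclude that $\liminf\|\bar z_n\|\ge1/C$.

Finally, $\|x-x^*\|\ge\eta\|z\|$, so we can take $\varepsilon=\eta/C$. ∎

### 4.2. Almost sure failure in networks

**Theorem 4.4.** *Let $c$ be a cost function with $wc''(w)>2c'(w)$ for some $w$. There is a two-path network $c$-game with a unique equilibrium for which the conclusion of Theorem 4.1 holds. Moreover, under (H), for all regularizers that are $C^2$ on the relative interiors of the action sets:*

- *(a) If the $U_n$ are independent and have Lebesgue densities, then $\mathbb P(X_n\text{ converges})=0$ for every initial score.*
- *(b) If gradients are exact and $\max_n\gamma_n$ is small enough, then $X_n$ converges only from a Lebesgue null set of initial scores.*

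*Proof.* Use format (F3). The proof of Theorem 4.1 applies unchanged.

*Instability.* Let $M=DG(0)$, and let the columns of $V$ form a basis of $(\operatorname{im}R)^\perp$. By (3.2) and (E2),

$$
[R\ V]^\top M\,[R\ V]=\begin{pmatrix}\delta A+O(\delta^2)&O(\delta)\\O(\delta)&V^\top M_0V+O(\delta)\end{pmatrix},
$$

and $V^\top M_0V$ is invertible. Block inversion gives $M^{-1}=\delta^{-1}RA^{-1}R^\top+O(1)$. Both diagonal entries of $A^{-1}$ equal $-1/5$. We may therefore fix $\delta$ so that

$$
(M^{-1})_{\alpha\alpha}=-\ell_\alpha^2/(5\delta)+O(1)<0\quad\text{for every branch }\alpha.
$$

Now let the regularizers be given. Each player has at most one branch, so $H=\nabla^2h(0)$ is diagonal with positive entries. The field $f=-G\circ\nabla h^*$ is Lipschitz everywhere and $C^1$ near $y^*=\nabla h(0)$. Its Jacobian there is $J=-MH^{-1}$, and

$$
\operatorname{tr}J^{-1}=-\sum_\alpha H_{\alpha\alpha}(M^{-1})_{\alpha\alpha}>0.
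$$

Thus $J$ has an eigenvalue with positive real part.

*Possible limits.* On the event that $z_n$ converges to some $z_\infty$, (2.1) gives $y_{n+1}/\tau_n\to-G(z_\infty)$ almost surely. For $z'\in\mathcal Z$, divide the inequality $\langle y_{n+1},z'-z_{n+1}\rangle\le\Omega$ by $\tau_n$. In the limit, $z_\infty$ satisfies (3.1). Hence $z_\infty=0$, and $y_n=\nabla h(z_n)$ for large $n$, so $y_n\to y^*$.

*Avoidance.* Lemma B.1 provides a ball around $y^*$ with the following property. For each large $k$ and each realization of the noise after stage $k$, only a null set of values of $y_k$ keeps the orbit in that ball forever.

In case (a), $y_k$ has a density for $k\ge2$ and is independent of the later noise. Fubini's theorem and a union over $k$ finish the proof.

In case (b), assume $\max_n\gamma_n\operatorname{Lip}(f)<1$. Each map $y\mapsto y+\gamma_nf(y)$ then has a Lipschitz inverse, so these null sets pull back to null sets of initial scores. ∎

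## 5. Learning with memory

We now allow each player an arbitrary finite-dimensional state $\omega_i\in\mathbb R^{d_i}$. A *stationary rule* has the form

$$
X_{i,n}=q_i(\omega_{i,n})\in\mathcal X_i,\qquad \omega_{i,n+1}=\Phi_i\big(\omega_{i,n},v_i(X_n)\big), \tag{5.1}
$$

where $\Phi_i$ depends on $v_i$ only through the differences of its entries. A *smooth rest point over $x^*$* is a fixed point $\omega^*$ of (5.1) such that $q(\omega^*)=x^*$, each $q_i$ is $C^1$ near $\omega_i^*$, and each $\Phi_i$ is $C^1$ near $(\omega^*_i,v_i(x^*))$.

The rules may be tailored to the game. We must therefore exclude, for example, a rule that outputs $x_i^*$ whatever it observes.

**Definition 5.1.** Let $x_i^*$ be relatively interior. The rule of player $i$ is *sound* at $\omega_i^*$ if there is a positive definite matrix $P_i$ such that, when the feedback is replaced by $-P_i(X_{i,n}-p)$:

1. for $p=x_i^*$, the Jacobian of the update at $\omega_i^*$ has spectral radius less than $1$;
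2. for every $p\in\mathcal X_i$ near $x_i^*$, the actions generated from $\omega_i^*$ converge to $p$.

Thus a sound rule can locally maximize the translates of one concave quadratic. Projected gradient ascent is sound for every constant step-size, and so are its optimistic and heavy-ball variants (with momentum in $[0,1)$). In each case, take $P_i$ to be a small multiple of the identity.

**Theorem 5.2.** *Let $N\ge2$, and let the cost function $c$ violate $(\mathrm C_N)$. There is a $c$-game with $6N$ players, overlap $N$ and a unique equilibrium $x^*$ with the following property.*

*Consider any stationary rules and any smooth rest point over $x^*$. Suppose that the rule is sound for every player who has several routes and uses them all at $x^*$. Then the Jacobian of (5.1) at the rest point has a real eigenvalue greater than $1$.*

*If $wc''(w)>2c'(w)$ for some $w$, there is a two-path network $c$-game with a unique equilibrium that has the same property.*

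*Remark.* In these games, unused routes are strictly more costly at the margin. The projected methods above are therefore smooth at their rest points, provided the state records the point before projection.

A unique regular equilibrium has index $+1$, so its index gives no obstruction to stability. We make the game split, near equilibrium, into two subgames of index $-1$. Further players, inactive near equilibrium, remove all other equilibria.

*Proof of Theorem 5.2.* Use format (F2) or (F3) with six blocks, labeled $1,2,1\pm,2\pm$. Let $\xi^*$ be $0$ on the first two blocks and $-1$ on the other four. Write $t_{p\pm}=1+\xi_{p\pm}\in[0,2]$, and choose $A$ and $g$ so that

$$
\begin{aligned}
F_1&=-\xi_1+4(t_{2+}-t_{2-}),\\
F_2&=-\xi_2-4(t_{1+}-t_{1-}),\\
F_{p\pm}&=t_{p\pm}+\tfrac12\mp\xi_p\qquad(p=1,2).
\end{aligned}
$$

*Uniqueness.* A solution of (3.5) has $t_{p\pm}=(\pm\xi_p-\frac12)_+$. With $\varrho(s)=4\operatorname{sign}(s)(|s|-\frac12)_+$, we get

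$$
F_1=-\xi_1+\varrho(\xi_2),\qquad F_2=-\xi_2-\varrho(\xi_1).
$$

Since $\varrho(\pm1)=\pm2$, condition (3.5) yields the cycle of implications

$$
\xi_1=1\ \Rightarrow\ \xi_2=1\ \Rightarrow\ \xi_1=-1\ \Rightarrow\ \xi_2=-1\ \Rightarrow\ \xi_1=1.
$$

So neither coordinate is on the boundary, and $\xi_1=\varrho(\xi_2)$, $\xi_2=-\varrho(\xi_1)$. The first equation gives $\xi_1\xi_2\ge0$ and the second gives $\xi_1\xi_2\le0$. Hence one coordinate vanishes, and then both do. As $A_{II}$ is minus the identity, Lemma 3.2 shows that the equilibrium is unique.

*The first block.* Let $M$ be the principal submatrix of $DG(z^*)$ on block $1$, and let $r=R\mathbf e_1$. Let $M'$ be the compression of $M_0$ to the orthogonal complement of $r$ within that block. By (3.2) and (E2),

$$
\det M=\delta A_{11}\|r\|^{-2}\det M'+O(\delta^2).
$$

The symmetric part of $M'$ is positive definite, so $\det M'>0$. Since $A_{11}=-1$, we may fix $\delta$ so that $\det M<0$.

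By (E4), the other players affect block $1$ only through flows that vanish at $x^*$. These flows are nonnegative $C^1$ functions of the states, so their derivatives vanish at $\omega^*$. The Jacobian of (5.1) is therefore block triangular. It suffices to examine its diagonal block $T$ for the players with branches in block $1$, all of whom have sound rules.

*The determinant.* Stack these players' rules and express them in reduced coordinates, with input $G$ and output $z$. The test feedback becomes $P(z-p)$, with $P$ positive definite. Put $B=D_G\Phi$, $Q=Dq$ and $T_0=D_\omega\Phi+BPQ$. Soundness gives $\det(\mathrm{Id}-T_0)>0$.

By the implicit function theorem, the test dynamics have an attracting fixed point $\omega(p)$ that is $C^1$ in $p$. By soundness, $q(\omega(p))=p$. Differentiating this identity gives

$$
Q(\mathrm{Id}-T_0)^{-1}B=-P^{-1}.
$$

Since $T=T_0+B(M-P)Q$, Sylvester's determinant identity yields

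$$
\det(\mathrm{Id}-T)=\det(\mathrm{Id}-T_0)\det(P^{-1}M)<0.
$$

As $\det(s\,\mathrm{Id}-T)\to+\infty$ when $s\to\infty$, the matrix $T$ has a real eigenvalue greater than $1$. ∎

## 6. Discussion

For cost classes closed under $c\mapsto a+bc$, variational stability marks the exact range of global convergence of dual averaging in $N$-player congestion games. Assuming a unique equilibrium, tailoring the regularizer to the game and averaging the iterates do not enlarge this range. This is a statement about classes: an individual game may well converge without being stable.

The examples have limitations. They are finely tuned, and the distance $\varepsilon$ in Theorem 4.1 is small compared with the loads. The games that attain the threshold $\kappa_N$ use general route sets, while the networks use many players. Theorem 5.2 does not cover time-varying or nonsmooth rules, or rules that query two gradients per update. We do not know whether an $N$-player network can defeat all regularizers as soon as $(\mathrm C_N)$ fails.

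## Appendix A. Proof of Proposition 3.1

### A.1. The common scheme

Normalize $c'(w_0)=1$. A player is either *heavy*, with load $w_0$, or *light*, with a single branch $\alpha$ and load $2\eta\ell_\alpha$. Put $\ell'_\alpha=\infty$ for branches of heavy players and $\ell'_\alpha=\ell_\alpha$ otherwise. Then (E1) holds for small $\eta$.

Each route has a private resource of constant cost, its *toll*. Only differences of tolls enter $G$, so nonnegative tolls can always be chosen to give $G(z^*)=\delta g$.

Each resource $e$ of nonconstant cost lies on the trunk of exactly one heavy player, its *owner* $o(e)$. Its cost is $b_ec$, with *weight* $b_e=b_e^0+\delta b_e^1$. The vector of the players' flows on $e$ is

$$
f_e=w_0\mathbf e_{o(e)}+\eta(B_ez+k_e).
$$

Here $k_e$ is a fixed vector. For a branch $\alpha$ of player $i$, the entry $(B_e)_{i\alpha}$ equals $\mathbb 1\{e\in\alpha\}-\mathbb 1\{e\in\text{trunk of }i\}$, and the other entries of $B_e$ vanish.

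Define the marginal cost map $\mu_i(f)=c(w)+f_ic'(w)$, where $w=\sum_jf_j$. Let $\Theta$ be the diagonal matrix of player weights. Then

$$
DG(z)=\Theta\sum_eb_eB_e^\top D\mu(f_e)B_e,\qquad J_j:=D\mu(w_0\mathbf e_j)=\mathrm{Id}+\mathbf 1\mathbf 1^\top+\kappa\,\mathbf e_j\mathbf 1^\top.
$$

Set $M_s=\Theta\sum_eb_e^sB_e^\top J_{o(e)}B_e$ for $s=0,1$.

All flow vectors lie in a fixed cube, on which $D\mu$ is bounded and has a subadditive modulus of continuity $\varpi$. Thus $G$ is Lipschitz uniformly in $\delta$ and $\eta$, and

$$
\|DG(z)-M_0-\delta M_1\|\le C\varpi(\eta)(1+\|z\|).
$$

Choosing $\eta$ small in terms of $\delta$ gives (E2).

To prove (E3), we use the marginal cost of a lone user, $\hat c(w)=c(w)+wc'(w)$. Since $c$ and $c'$ are nondecreasing,

$$
\hat c(w_0)-\hat c(w_0-t)\ge t\quad\text{for }0\le t\le w_0. \tag{A.1}
$$

Finally, each block will contain either branches of both signs or the branch of a light player. So if $z=R\chi+u\in\mathcal B$, then $|\chi_p|\le1+C\|u\|$ for all $p$. This proves (3.3). It remains to arrange (3.2), (E3) and (E4).

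### A.2. Formats (F1) and (F2)

Block $p$ has heavy players $(i,p)$ for $1\le i\le N$. In (F2) these are all distinct. In (F1), the labels $(i,1),\dots,(i,m)$ denote one player, who has one trunk.

Player $(i,p)$ has branches $(i,p,k)$ for $0\le k\le N$. The branch with $k=0$ is negative and the others are positive. All $\ell_\alpha$ and $\theta_i$ equal $1$.

We specify a resource by its owner and a set $S$ of branches. The resource lies on the owner's routes outside $S$, and on the other players' branches in $S$. For each block $p$, player $(j,p)$ owns the following resources. The index $k$ runs over $1,\dots,N$, and $k+1$ is read cyclically in this range.

| Type | Set $S$ | Weight |
|---|---|---|
| core $k$ | $(j,p,l)$ for $l\notin\{0,k\}$; $(i,p,k)$ and $(i,p,k+1)$ for $i\ne j$ | $1$ |
| brake | $(j,p,l)$ for $l\ne0$ | $\beta+\delta\beta_p$ |
| clamp $k$ | $(j,p,0)$ and $(j,p,k)$ | $\Lambda$ |

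Here $\beta=(N-1)^2(\kappa-\kappa_N)/(N(2+\kappa))>0$. The numbers $\Lambda$ and $\beta_p$ are chosen below.

*The matrix $M_0$.* This matrix is block diagonal, so fix a block, drop its label, and let $r$ be its column of $R$. A resource of unit weight with owner $j$ contributes

$$
\|\Delta\|^2+W^2+\kappa\Delta_jW,\qquad\text{where }\Delta=B_ez,\quad W=\textstyle\sum_i\Delta_i,
$$

to $\langle M_0z,z\rangle$. The clamps contribute $\Lambda(2+\kappa)\sum_{j,k}(z_{j0}+z_{jk})^2$. This vanishes exactly on the subspace $\mathcal L$ where $z_{ik}=t_i=-z_{i0}$ for all $k\ge1$, with $t\in\mathbb R^N$.

On $\mathcal L$, a core resource of owner $j$ has $\Delta_j=-(N-1)t_j$ and $\Delta_i=2t_i$ for $i\ne j$. The total form is symmetric in $t_1,\dots,t_N$, so it splits along $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$.

- At $t=\mathbf 1$, which corresponds to $z=r$, it equals
$$N^2(N-1)^2(\kappa_N-\kappa)+\beta(2+\kappa)N^3=0.$$
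- For $t\perp\mathbf 1$, each core resource has $\Delta_jW=(N^2-1)t_j^2\ge0$. So the form is positive definite on $\mathcal L\cap r^\perp$.

By compactness of the unit sphere, the form is positive definite on all of $r^\perp$ once $\Lambda$ is large.

The block is invariant under permutations of the players and cyclic shifts of $k$. Hence $M_0r$ and $M_0^\top r$ are each constant on the positive branches. They vanish on the negative branches, which enter only the clamps. Since $\langle M_0r,r\rangle=0$, both vectors are zero.

*The matrix $M_1$.* Let $p<q$ with $(A_{pq},A_{qp})\ne(0,0)$. Consider the four resources with $S=\{(1,p,k),(2,q,1)\}$, where $k\in\{0,1\}$ and the owner is $(1,p)$ or $(2,q)$. Per unit of $b_e^1$, they add

$$
\pm(1+\kappa,\,1)\qquad\text{or}\qquad\pm(1,\,1+\kappa)
$$

to the entries $(p,q)$ and $(q,p)$ of $R^\top M_1R$. They change no other off-diagonal entry. These four vectors positively span $\mathbb R^2$, so weights $\delta b_e^1\ge0$ realize $(A_{pq},A_{qp})$.

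We then choose $\beta_p\in\mathbb R$ to match $A_{pp}$. The brake weights remain positive for small $\delta$. This proves (3.2) and (E4).

*Property (E3).* Let $s=z+\mathbf 1\ge0$, and consider $\langle G(z)-G(-\mathbf 1),s\rangle$. By (A.1), the clamps contribute at least

$$
\Lambda\sum_{j,p,k}(s_{jp0}+s_{jpk})^2\ge\Lambda\|s\|^2.
$$

The other resources contribute at least $-C_0\|s\|^2$, where $C_0$ is independent of $\Lambda$, $\delta$ and $\eta$. Take $\Lambda>C_0$. Since $G(-\mathbf 1)$ is bounded uniformly in $\delta$, (E3) follows.

### A.3. Format (F3)

Each block has heavy players $j=1,\dots,K$ and light players $(j,a,l)$, with $a\in\{1,2\}$ and $1\le l\le k$. Their routes are as follows.

| Player | Trunk | Branch |
|---|---|---|
| $j$ | $e_j',\,e_j$ | $d_1,\,d_2$ |
| $(j,a,l)$ | $d_a$ | $e_j$ |

The links $e_j$, $e_j'$ and $d_a$ have weights $1$, $\beta+\delta\beta_p$ and $\Lambda/K$, respectively. Each $d_a$ is owned by a *passive* heavy player, whose only route uses that link. All branches are positive. Define

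$$
\theta=\frac{1+\Lambda}{1+\kappa+\Lambda},\qquad \epsilon=\frac{1+\Lambda/K}{k},\qquad \bar u=\frac{1+\Lambda}{2+\Lambda+\epsilon},
$$

$$
\beta'=2(1+\kappa+\Lambda)\bar u-(2+\kappa+2\Lambda),\qquad \beta=\frac{\beta'-2\Lambda/K}{2+\kappa}.
$$

Heavy players have $\theta_i=\theta$ and $\ell_\alpha=1$. Light players have $\theta_i=1$ and $\ell_\alpha=\bar u/k$.

*Parameters.* We need $K\ge m$, $\beta>0$ and

$$
4\theta(2+\kappa)>\big(1+\theta(1+\kappa)\big)^2. \tag{A.2}
$$

At $\Lambda=2/(\kappa-2)$ we have $\theta=1/(\kappa-1)$, and (A.2) reduces to $\kappa>2$. Fix a slightly larger $\Lambda$. As $\epsilon\to0$, the number $\beta'$ tends to $((\kappa-2)\Lambda-2)/(2+\Lambda)>0$. So $\beta>0$ for large $K$ and $k$.

For quartic costs and $m\le 6$, one can take $\Lambda=3$, $K=60$ and $k=24$.

*The matrix $M_0$.* Within a block, put $W_j=\sum_{a,l}z_{jal}-z_j$ and $V_a=\sum_jz_j-\sum_{j,l}z_{jal}$. Then

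$$
\begin{aligned}
(M_0z)_j&=\theta\big[(1+\beta')z_j-(1+\kappa)W_j+\tfrac\Lambda K(V_1+V_2)\big],\\
(M_0z)_{jal}&=(1+\tfrac\Lambda K)z_{jal}+W_j-\tfrac\Lambda KV_a.
\end{aligned}
$$

The block is the orthogonal sum of three $M_0$-invariant subspaces.

1. *The subspace $z_j=s$, $z_{jal}=u/k$.* The two displayed expressions equal $2(1+\Lambda)(\bar us-u)$ and $(2+\Lambda+\epsilon)(u-\bar us)$. The quadratic form is $2K(2+\Lambda+\epsilon)(u-\bar us)^2$. Both the form and $M_0z$ vanish exactly on the multiples of the block's column $r$ of $R$.

2. *The subspace where $z_j=0$ and $\sum_{a,l}z_{jal}=0$ for all $j$.* The form is $(1+\Lambda/K)\|z\|^2+(\Lambda/K)(V_1^2+V_2^2)$, which is positive definite.

3. *The subspace $z_{jal}=t_j/(2k)$ with $\sum_jz_j=\sum_jt_j=0$.* Here $V_1=V_2=0$, and the form is at least
$$\sum_j\big[\theta(2+\kappa)z_j^2-(1+\theta(1+\kappa))z_jt_j+t_j^2\big].$$
This is positive definite by (A.2).

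Thus $M_0r=0$, and $M_0+M_0^\top$ is positive semidefinite on the block, with kernel $\mathbb Rr$. It follows that $M_0^\top r=0$.

*The matrix $M_1$.* For each ordered pair $p\ne q$ with $(A_{pq},A_{qp})\ne(0,0)$, add a *coupling link* with a new passive owner. Append it to the branch of a heavy player of block $p$, and to either the branch or the trunk of a light player of block $q$. Since $K\ge m$, no player need be used twice.

Per unit of $b_e^1$, the link adds $\pm(\bar u/k)(\theta,1)$ to the entries $(p,q)$ and $(q,p)$, with the sign at our disposal. The link for $(q,p)$ adds $\pm(\bar u/k)(1,\theta)$. As $0<\theta<1$, weights $\delta b_e^1\ge0$ realize any pair of entries. The numbers $\beta_p$ then match the diagonal. This proves (3.2) and (E4).

*Property (E3).* Let $j$ be a heavy player with a branch, and put $s_j=1+z_j\ge0$. We compare marginal costs, per unit weight, at $z$ and at $z^*$.

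Every weighted link on the branch carries at least $w_0$. Its marginal cost is therefore at least $c(w_0)$, compared with $c(w_0)+O(\eta)$ at $z^*$. On the two trunk links, the marginal cost is $\hat c(w_0-\eta s_j)+O(\eta)$, compared with $\hat c(w_0)+O(\eta)$ at $z^*$.

By (A.1), $G_j(z)\ge\theta s_j-C$. Since the light coordinates are bounded and $\|G(z)\|\le C(1+\|z\|)$, (E3) follows.

*The graph.* Represent the links by disjoint arcs. Whenever two links are consecutive on some route, join them by one arc of zero cost. Give each player a private source, joined to the first link of each route by an arc carrying the toll. Likewise, join the last link of each route to a private sink.

The connections between links are $e_j'\to e_j$, $d_1\to d_2$, and those entering coupling links. A coupling link leads only to sinks and is entered at most once from each block. Hence the graph is acyclic, and each link is reached from a given source by at most one path. The source–sink paths are therefore exactly the prescribed routes. ∎

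## Appendix B. Auxiliary results

*Proof of Proposition 2.2.* By Grönwall's inequality, a nonconstant cost satisfying $(\mathrm C_N)$ has $c'>0$ on $(0,\infty)$. We show that its marginal cost map $\mu$ is strictly monotone on $\mathbb R_+^N$.

Let $f$ lie in the relative interior of a segment in $\mathbb R^N_+$ with direction $\Delta\ne0$. Put $w=\sum_if_i>0$ and $W=\sum_i\Delta_i$. Then

$$
\langle D\mu(f)\Delta,\Delta\rangle=c'(w)\sum_j\frac{f_j}{w}\Big[\|\Delta\|^2+W^2+\frac{wc''(w)}{c'(w)}\Delta_jW\Big].
$$

Each bracket is a convex combination of $\|\Delta\|^2+W^2>0$ and

$$
\|\Delta\|^2+W^2+\kappa_N\Delta_jW\ge\tfrac N{N-1}(\Delta_j+W)^2,
$$

where we used $\sum_{i\ne j}\Delta_i^2\ge(W-\Delta_j)^2/(N-1)$.

The $j$-th bracket can vanish only if $\Delta$ is a multiple of $2\cdot\mathbf 1-(N+1)\mathbf e_j$. In that case the other brackets are positive, and every $f_i$ is positive because every $\Delta_i\ne0$. So the sum is always positive.

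Summing over resources gives $\langle v(x)-v(x'),x-x'\rangle\le0$, and equality forces $v(x)=v(x')$. For an equilibrium $x^*$, therefore,

$$
\langle v(x),x-x^*\rangle\le\langle v(x^*),x-x^*\rangle\le0.
$$

If $x$ is an equilibrium, the left side is also nonnegative, so it vanishes. Conversely, if it vanishes, then $v(x)=v(x^*)$ and $\langle v(x),x'-x\rangle=\langle v(x^*),x'-x^*\rangle\le0$ for all $x'$. So $x$ is an equilibrium. ∎

The last lemma is a standard invariant cone argument.

**Lemma B.1.** *Let $f:\mathbb R^d\to\mathbb R^d$ be continuous, and $C^1$ near $y^*$. Suppose that $J=Df(y^*)$ has an eigenvalue with positive real part, that $0<\gamma_n\to0$, and that $\sum_n\gamma_n=\infty$. There is a closed ball $D$ around $y^*$ such that, for all large $k$ and every sequence $(\nu_n)$, the recursion*

$$
y_{n+1}=y_n+\gamma_n\big(f(y_n)-\nu_{n+1}\big)
$$

*stays in $D$ for all $n\ge k$ only for a Lebesgue null set of values of $y_k$.*

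*Proof.* Choose $0<a<b$ such that no eigenvalue of $J$ has real part in $[a,b]$, and some eigenvalue has real part above $b$. Split $\mathbb R^d=E_+\oplus E_-$ into the corresponding invariant subspaces. Choose inner products with $\langle Ju,u\rangle\ge b|u|^2$ on $E_+$ and $\langle Ju,u\rangle\le a|u|^2$ on $E_-$.

Let $u_n=u_n^++u_n^-$ be the difference of two orbits that stay in $D$. The terms $\nu_n$ cancel in this difference. Put $\epsilon=(b-a)/2$ and $m_n=\max\{|u_n^+|,|u_n^-|\}$. For small $D$ and large $n$,

$$
|u_{n+1}^+|\ge(1+b\gamma_n)|u_n^+|-\epsilon\gamma_nm_n,\qquad |u_{n+1}^-|\le(1+a\gamma_n)|u_n^-|+\epsilon\gamma_nm_n.
$$

If $0\ne u_k\in E_+$, induction gives $|u_n^+|\ge|u_n^-|$ and $|u_{n+1}^+|\ge(1+a\gamma_n)|u_n^+|$ for all $n\ge k$. This contradicts the boundedness of $D$.

The set in question is thus closed and meets each translate of $E_+$ at most once. It is null by Fubini's theorem. ∎

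## References

- Altman, E., Başar, T., Jiménez, T., and Shimkin, N. (2002). Competitive routing in networks with polynomial costs. *IEEE Trans. Automat. Control* 47.
- Bhaskar, U., Fleischer, L., Hoy, D., and Huang, C.-C. (2015). On the uniqueness of equilibrium in atomic splittable routing games. *Math. Oper. Res.* 40.
- Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* 11.
- *Continuous best-response dynamics in concave games* (2026). Preprint, arXiv:2612.39751.
- Demichelis, S. and Ritzberger, K. (2003). From evolutionary to strategic stability. *J. Econom. Theory* 113.
- Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games Econom. Behav.* 11.
- Harks, T. (2026). Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684.
- Hart, S. and Mas-Colell, A. (2003). Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.* 93.
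- Klimm, M. and Warode, P. (2020). Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354.
- Mazumdar, E., Ratliff, L. J., and Sastry, S. S. (2020). On gradient-based learning in continuous games. arXiv:1804.05464.
- Mertikopoulos, P. and Zhou, Z. (2019). Learning in games with continuous action sets and unknown payoff functions. *Math. Program.* 173; arXiv:1608.07310.
- Niederlinski, A. (1971). A heuristic approach to the design of linear multivariable interacting control systems. *Automatica* 7.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- Shamma, J. S. and Arslan, G. (2005). Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Trans. Automat. Control* 50.
- Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press.
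- Toonsi, S. A. and Shamma, J. S. (2023). Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do. *NeurIPS*.
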